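# Exact scaling relations and a uniqueness theorem for higher-order spacing ratios in the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-th order spacing ratio at Dyson index $\beta$ is widely reported to follow the nearest-neighbour ratio law at index $\beta'=k(k+1)\beta/2+k-1$. We prove that, for $k\ge2$ and $\beta>0$, the two bulk laws coincide if and only if $\beta=2/k$. For superpositions of two or more independent spectra with equal densities and a common index $\beta>0$, the only exact relation to a nearest-neighbour law is that of Dyson and Gunson. We also prove that the bulk ratio laws of all large orders, taken together, determine the number, classes and relative densities of the components in any finite superposition of independent GOE, GUE and GSE spectra and at most one Poisson spectrum. The proofs rest on an exact formula for the continuation of the ratio distribution to negative ratios.

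## I. INTRODUCTION

Comparison with random matrix statistics is the standard test for quantum chaos. Ratios of spacings are well suited to it, because the local density cancels and no unfolding is needed [2,3]. For ordered levels $E_i$, the non-overlapping ratio of order $k$ is
$$r^{(k)}=\frac{E_{i+2k}-E_{i+k}}{E_{i+k}-E_i}.$$
Tekur, Bhosale and Santhanam [4] found numerically that its law at Dyson index $\beta$ matches the law of $r^{(1)}$ at index
$$\beta'=\frac{k(k+1)}2\beta+k-1. \tag{1}$$
Bhosale [1] proved that the power-law tails agree for matrices of size $2k+1$, and left the relation itself open. The closed form used in these comparisons is the three-level surmise of Ref. [3], which is already an approximation for $k=1$. We therefore compare the exact bulk laws on both sides.

Similar rules are used to detect hidden symmetries. Tekur and Santhanam [5] proposed that $r^{(m)}$ for $m$ superposed GOE spectra follows the nearest-neighbour law of index $m$. Bhosale [6] proposed further rules, and conjectured that the sequence of fitted indices identifies the superposition (see also [7]). Giraud *et al.* [8] expressed the law of $r^{(1)}$ in terms of the statistics of the symmetry sectors. Ref. [9] studies numerically how to count sectors of unequal size.

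Two exact results lie behind these rules. Alternate levels of two superposed circular orthogonal ensembles of equal size form a circular unitary ensemble [10]. Every $k$-th level of the circular ensemble with $\beta=2/k$ and $kN$ levels forms the circular ensemble with index $2k$. The latter is due to Mehta and Dyson [11] for $k=2$ and to Forrester [12] in general. Forrester and Rains [13] classified the weights on the line that admit such identities for $\beta=1$, $k=2$. Deviations from Eq. (1) at large $k$ have been seen numerically [7,14]. To our knowledge, neither the list of exact relations nor the identifiability of the sectors has been established.

We work with the $\mathrm{Sine}_\beta$ process, the common bulk limit of the Gaussian and circular $\beta$-ensembles [15]. The values $\beta=1,2,4$ give GOE, GUE and GSE, with Kramers pairs counted once, and $\mathrm{Sine}_0$ denotes the Poisson process. A *spectrum* is a union of $m<\infty$ independent *sectors*. Sector $c$ is a $\mathrm{Sine}_{\beta_c}$ process of density $\mu_c>0$, with $\sum_c\mu_c=1$. Ratios are taken at a typical level.

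**Theorem 1.** *Let $\beta,\gamma>0$ and $(k,\beta)\ne(k',\gamma)$. If $r^{(k)}$ for $\mathrm{Sine}_\beta$ has the same law as $r^{(k')}$ for $\mathrm{Sine}_\gamma$, then $\beta=2k'/k$ and $\gamma=2k/k'$. For $k\ge2$, the scaling relation (1) is exact in the bulk if and only if $\beta=2/k$.*

Among $\beta=1,2,4$ and $k\ge2$, the relation is thus exact only for the GOE with $k=2$.

**Theorem 2.** *Consider $m\ge2$ sectors with a common index $\beta>0$ and arbitrary densities. If $r^{(k)}$ has the law of $r^{(1)}$ for $\mathrm{Sine}_\gamma$, for some $\gamma\ge0$, then*
$$(m,k,\beta,\gamma)=(2,2,1,2).$$
*For these values the two laws do coincide when the densities are equal.*

In particular, the rule of Ref. [5] is exact for no $m\geq3$. Nevertheless, the ratios retain all the information that such rules are meant to extract.

**Theorem 3.** *Consider two spectra whose sectors have indices in $\{0,1,2,4\}$, each with at most one Poisson sector. If their laws of $r^{(k)}$ agree for all sufficiently large $k$, then they have the same multiset of pairs $(\beta_c,\mu_c)$.*

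This is the uniqueness statement of Ref. [6] with full laws in place of fitted indices, extended to unequal densities and mixed classes.

The method is to move the middle level of the ratio through the complex plane, past one of the two outer levels. Such contour deformations go back to Dotsenko and Fateev [16]. Forrester [12] used one, with a cancellation among roots of unity, to prove his identity. Here we keep the terms that do not cancel and control them in infinite volume. At small negative ratios they yield a second exponent, beyond the one found in Ref. [1]. At large negative ratios, for integer indices, they yield moments of the *unfolded* spacings.

Section II collects estimates, and Sec. III derives the continuation formula. Theorem 1 is proved in Sec. IV. Section V treats large negative ratios. Theorems 2 and 3 are proved in Secs. VI and VII, and Sec. VIII concludes.

## II. ESTIMATES FOR BULK SPECTRA

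Let $X$ be a spectrum, with stationary expectation $\mathbb E_{\rm st}$. Expectation at a typical level (the Palm expectation) is
$$\mathbb E\,G=\mathbb E_{\rm st}\sum_{x\in X\cap[0,1]}G(X-x).$$
Under $\mathbb P$ we label the levels $\dots<x_{-1}<x_0=0<x_1<\cdots$. The sequence of spacings and sectors is stationary in the index. Put $L_a=-x_{-a}$, so that $\mathbb EL_a=a$ and $r^{(k)}=x_k/L_k$.

The circular ensembles scaled to unit density converge to $\mathrm{Sine}_\beta$ [15]. Their counts have the same means as in the limit, so they are uniformly integrable, and the Palm laws converge too. Hence the identities of Refs. [10,12] give the "if" statements in Theorems 1 and 2.

From now on, at least one $\beta_c$ is positive unless stated otherwise. Positive constants $C,\theta$ may change from line to line. For a configuration $\eta$ with sectors $\eta_c$, define
$$Y(\eta)=2+\sum_{\beta_c>0}\sup_I\frac{\big|\#(\eta_c\cap I)-\mu_c|I|\big|}{(1+\sup_{x\in I}|x|)^{1/3}}+\sum_{\beta_c=0}\sup_{T\ge1}\Big(\frac{\#(\eta_c\cap[-T,T])}{T}\Big)^{1/2},$$
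where $I$ runs over bounded intervals. Two consequences will be used repeatedly:

- For $T\geq1$, the interval $[-T,T]$ contains at most $CY^2T$ levels.
- Each point of $[0,1]$ has $a$ levels on either side within distance $C_aY^{3/2}$.

Adding or removing a bounded number of levels, or translating by at most 1, changes $Y$ by a bounded factor.

**Lemma 1.** *For some $\theta>0$, both $\mathbb E_{\rm st}e^{\theta Y^2}$ and $\mathbb Ee^{\theta Y^2}$ are finite.*

*Proof.* Let $N$ count the $\mathrm{Sine}_\beta$ levels in an interval where the mean count is $\lambda/2\pi$. By Refs. [15,17], $2\pi N$ has the law of $\alpha_\lambda(\infty)$, where
$$d\alpha_\lambda=\lambda\tfrac\beta4e^{-\beta t/4}dt+2\sin(\alpha_\lambda/2)\,dB_t,\qquad\alpha_\lambda(0)=0,$$
and $\lfloor\alpha_\lambda/2\pi\rfloor$ is nondecreasing. Also $\alpha_1(\infty)/2\pi$ is at least $n$ with probability $\exp(-\frac\beta2n^2\log n+O(n^2))$ [17, Theorem 1].

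For $\lambda\ge1$ take $T=(4/\beta)\log\lambda$. Then $\alpha_\lambda(T)-\lambda+1$ is the value of a martingale with quadratic variation at most $4T$. The increment after time $T$ is at least $-2\pi$. By comparison of solutions, it is stochastically at most $2\pi+\alpha_1(\infty)$. Hence $|N-\lambda/2\pi|>y$ has probability at most $C\exp(-\theta y^2/\log(2+\lambda))$. The same bound holds for $\lambda<1$ by monotonicity.

A union bound over intervals with integer endpoints gives a Gaussian tail for the first sum in $Y$. The second sum has a Gaussian tail by the Poisson Chernoff bound. The Palm statement follows from the definition of $\mathbb E$, after decreasing $\theta$. ∎

For a word $\mathbf c=(c_1,\dots,c_n)$ of sectors, let $\beta_{ij}=\beta_{c_i}$ if $c_i=c_j$, and $\beta_{ij}=0$ otherwise. Define
$$w_c(z;\eta)=\lim_{p\to\infty}\prod_{x\in\eta_c,\,|x|\le p}\Big|1-\frac zx\Big|^{\beta_c},\qquad
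\Phi_{\mathbf c}(\mathbf y;\eta)=\prod_{i<j}|y_i-y_j|^{\beta_{ij}}\prod_iw_{c_i}(y_i;\eta).$$

We use the DLR equations of Dereudre, Hardy, Leblé and Maïda [18]. Given the levels $\eta$ of $\mathrm{Sine}_\beta$ outside a bounded interval and the number of levels inside, the inside levels have density proportional to $\prod_{i<j}|y_i-y_j|^\beta\prod_iw(y_i;\eta)$.

Single out $n$ of the inside levels and condition on all the others. This gives a nonzero measure $Q_{\mathbf c}$ with
$$\mathbb E_{\rm st}\sum_{\mathbf y}G(\mathbf y,X\setminus\mathbf y)=\int Q_{\mathbf c}(d\eta)\int G(\mathbf y,\eta)\,\Phi_{\mathbf c}(\mathbf y;\eta)\,d\mathbf y. \tag{2}$$
The sum is over tuples of distinct levels with $y_i$ in sector $c_i$. Since $\Phi_{\mathbf c}>0$ almost everywhere, $Q_{\mathbf c}$ does not depend on the interval used, and Eq. (2) holds on all of $\mathbb R^n$. This Campbell form of the DLR equations also appears in Ref. [18].

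**Lemma 2.** *For all $R\geq 1$ and $p\ge0$,*
$$\int Q_{\mathbf c}(d\eta)\,Y^p\prod_i\ \sup_{z\in\mathbb C,\ |z|\le RY^{3/2}}w_{c_i}(z;\eta)<\infty .$$

*Proof.* There is an interval $I\subset[0,1]$ whose length and distance from $\eta$ are both at least $\theta Y^{-2}$. Let $y\in I$, $|z|\le T=RY^{3/2}$ and $\beta_c>0$.

At most $C_RY^{3/2}$ levels of $\eta_c$ have $|x|\le2T$. Each contributes at most $C_R\log Y$ to $\log[w_c(z)/w_c(y)]$. For the remaining levels, use $\log|1-z/x|=-\mathrm{Re}\,z/x+O(T^2/x^2)$. Summation by parts gives
$$\Big|\,\mathrm{p.v.}\!\!\sum_{|x|>2T}x^{-1}\Big|\le CYT^{-2/3},\qquad\sum_{|x|>2T}x^{-2}\le C(T^{-1}+YT^{-5/3}),$$
so their total contribution is at most $C_RY^{3/2}$.

The integrand in the lemma is therefore at most $\exp(CY^{3/2}\log Y)\int_{[0,1]^n}\Phi_{\mathbf c}\,d\mathbf y$. This is $Q_{\mathbf c}$-integrable by Eq. (2) and Lemma 1. ∎

For a word $\mathbf c=(c_0,\dots,c_M)$ with $M\geq1$, put
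$$\kappa(\mathbf c)=M+\sum_{i<j}\beta_{ij},\qquad\kappa_M=\min_{\mathbf c}\kappa(\mathbf c).$$
The sequence $\kappa_M$ is strictly increasing. Inside a probability, $\mathbf c$ denotes the event that $x_0,\dots,x_M$ lie in these sectors. The next lemma is a variant of the fusion asymptotics of $\mathrm{Sine}_\beta$ correlations [19].

**Lemma 3.** *Let $L$ be one of the $L_a$, or the constant 1. As $R\to0$,*
$$\mathbb P(\mathbf c;\ x_M\le RL)\sim CR^{\kappa(\mathbf c)}\quad(C>0),\qquad\sum_{j\ge M}j^p\,\mathbb P(x_j\le RL)=O(R^{\kappa_M})\quad(p\ge0).$$

*Proof.* Apply Eq. (2) to $M+1$ consecutive levels $y_0<\dots<y_M$ with $y_0\in[0,1]$. Then $L$ depends only on $y_0$ and $\eta$. Substitute $y_i=y_0+RLv_i$, which produces the factor $R^{\kappa(\mathbf c)}$. By Lemma 2 and dominated convergence, the remaining factor tends to
$$\int Q_{\mathbf c}(d\eta)\int_0^1L^{\kappa(\mathbf c)}\prod_iw_{c_i}(y_0)\,dy_0\int_{0=v_0<\dots<v_M<1}\prod_{i<j}(v_j-v_i)^{\beta_{ij}}\,dv\ \in(0,\infty).$$
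For $R\le1$, the sum in the lemma is at most $\mathbb E[\#(X\cap(0,L])^{p+1};\,x_M\le RL]$. The count is bounded by a power of $Y$, so the same argument applies. ∎

In particular, $\mathbb P(r^{(k)}\le R)\sim CR^{\kappa_k}$. For a single sector $\kappa_k=\beta'+1$, in agreement with Ref. [1].

## III. RESULTS: CONTINUATION TO NEGATIVE RATIOS

The law of $r^{(k)}$ is encoded by
$$F_k(u)=\mathbb P(L_k\le uL_{2k})=\mathbb P\Big(r^{(k)}\le\frac u{1-u}\Big),\qquad0<u<1 .$$

Give each of $x_1,\dots,x_N$ a label A, B or O, and give $x_0$ the label O. Call a pair $i<j$ *reversed* if $x_i$ has label B or O and $x_j$ has label A or B. The *phase* of a labelling is the product of $e^{i\pi\beta_{ij}}$ over its reversed pairs. Define
$$\Pi_N(s,t)=\sum_{\text{labellings}}s^{\#\mathrm A}(-t)^{\#\mathrm B}\times\text{phase}.$$
Let $W_{a,M}$ be the sum of the phases of those labellings of $x_0,\dots,x_M$ in which $x_M$ has label A and $x_1,\dots,x_{M-1}$ carry exactly $k-a$ labels A and $k-1$ labels B. It vanishes for $M<2k-a$, and $|W_{a,M}|\le M^{2k}$. Finally, let $N_a=\#(X\cap(0,RL_a])$.

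**Proposition 4.** *The function $F_k$ continues analytically from $(0,1)$ to the upper half-plane. For $R>0$, its boundary value $f_k(R)=F_k(-R+i0)$ is*
$$f_k(R)=-\sum_{a=1}^k[s^{k-a}t^{k-1}]\ \mathbb E\,\frac{\Pi_{N_a}(s,t)-1}{s-t} \tag{3}$$
$$\phantom{f_k(R)}=(-1)^k\sum_{a=1}^k\sum_{M\ge k}\mathbb E\big[W_{a,M};\ x_M\le RL_a\big]. \tag{4}$$
*Here square brackets around a monomial denote its coefficient.*

*Proof.* The event $L_k\le uL_{2k}$ says that at least $k$ of the $n=2k-1$ levels between $x_{-2k}$ and $x_0$ lie to the right of $-uL_{2k}$. Apply Eq. (2) to these $n$ levels. The two outer levels become neighbours $y_-<y_+$ in $\eta$. With $\ell=y_+-y_-$ and $z=y_+-u\ell$, we obtain
$$F_k(u)=\sum_{b=k}^n\sum_{\mathbf c}\int Q_{\mathbf c}(d\eta)\sum_{y_+\in\eta\cap[0,1]}\int\Phi_{\mathbf c}(\mathbf y;\eta)\,d\mathbf y .$$
The last integral is over $y_-<y_1<\dots<y_{n-b}<z<y_{n-b+1}<\dots<y_n<y_+$. Call the first $n-b$ variables A-levels and the others B-levels.

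*Continuation.* Write $y_i=y_-+v_i(1-u)\ell$ for the A-levels and $y_i=z+v_iu\ell$ for the B-levels. The $v_i$ range over two fixed simplices, and the Jacobian is $\ell^n(1-u)^{n-b}u^b$.

Write the $\mathbf y$-dependent factors of $\Phi_{\mathbf c}$ as principal powers of $y_j-y_i$ for $i<j$, of $x-y_i$ for $x\ge y_+$, and of $y_i-x$ for $x\le y_-$. For $u\notin(-\infty,0]\cup[1,\infty)$, none of these differences lies in $(-\infty,0]$. Indeed, the $y_i$ are non-real when $u$ is, and $y_j-y_i$ is a positive combination of $u$ and $1-u$.

The product over $x$ converges locally uniformly because $Y<\infty$, and its modulus is $w_{c_i}(y_i)$. For bounded $u$ we have $|y_i|\le CY^{3/2}$. Thus Lemma 2 dominates the integrand, and $F_k$ is holomorphic. The same bound allows us to let $u\to-R$ from above under the integrals.

*Boundary value.* In this limit $z=y_++R\ell$. The A-levels range over $(y_-,z)$ in increasing order. The B-levels range over $(y_+,z)$ in decreasing order, and the Jacobian gives a sign $(-1)^b$.

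Each of the above differences that becomes negative approaches the negative axis from above. For $x-y_i$ this holds because $\mathrm{Im}\,y_i<0$. For $y_j-y_i$ it holds because the argument lies between $\arg(1-u)\to0$ and $\arg u\to\pi$. So each such difference contributes $e^{i\pi\beta_c}$ if both levels are in sector $c$, and 1 otherwise.

Label the levels of $\eta$ by O. A difference becomes negative exactly when an A- or B-level lies to the right of a B-level, or to the right of an O-level in $[y_+,z)$. These are the reversed pairs.

Now read Eq. (2) backwards, with $y_+$ as the typical level $x_0$. If $a-1$ of the A-levels lie in $(y_-,y_+)$, then $y_-=x_{-a}$ and $z=RL_a$. The remaining $2k-a-b$ A-levels, and all the B-levels, are chosen among $x_1,\dots,x_{N_a}$. Therefore
$$f_k(R)=\sum_{a=1}^k\sum_{b=k}^{2k-a}[s^{2k-a-b}t^b]\ \mathbb E\,\Pi_{N_a}.$$

Giving $x_M$ the label O creates no reversed pair, while the labels A and B create the same ones. Hence $\Pi_M-\Pi_{M-1}=(s-t)g_M$ for a polynomial $g_M$ with $[s^{k-a}t^{k-1}]g_M=(-1)^{k-1}W_{a,M}$. Substituting $\Pi_N=1+(s-t)\sum_{M\le N}g_M$ makes the sum over $b$ telescope, which gives Eqs. (3) and (4). ∎

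For example, take $k=1$ and a single sector, and put $q=e^{i\pi\beta}$. Then
$$f_1(R)=-\mathbb E\,(q+q^2+\dots+q^{N_1}). \tag{5}$$

For general $k$, the term $M=k$ in Eq. (4) has $a=k$ and labels O, B, …, B, A. All its pairs are reversed, so $(-1)^kW_{k,k}=e^{i\pi\kappa(\mathbf c)}$. We define the *defect*
$$\Delta_k(R)=e^{-i\pi\kappa_k}f_k(R)-\mathbb P(r^{(k)}\le R).$$
It follows that
$$\Delta_k(R)=\sum_{\mathbf c=(c_0,\dots,c_k)}\big(e^{i\pi(\kappa(\mathbf c)-\kappa_k)}-1\big)\mathbb P(\mathbf c;\,x_k\le RL_k)+(-1)^ke^{-i\pi\kappa_k}\sum_{a=1}^k\sum_{M>k}\mathbb E[W_{a,M};\,x_M\le RL_a]. \tag{6}$$
By Lemma 3 and uniqueness of analytic continuation, **$\kappa_k$, $f_k$ and $\Delta_k$ depend only on the law of $r^{(k)}$**.

## IV. RESULTS: SINGLE SPECTRUM

Let $m=1$, $q=e^{i\pi\beta}$ and $M=k+n$. In every labelling counted by $W_{a,M}$, the reversed pairs that contain $x_0$ or $x_M$, or consist of two B's, number $\binom{k+1}2+n$. The other reversed pairs are the inversions of the labels of $x_1,\dots,x_{M-1}$ for the order A < B < O. Their generating function is a Gaussian multinomial coefficient. Hence
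$$e^{-i\pi\kappa_k}f_k(R)=\sum_{n\ge0}\sum_{j=0}^{k-1}q^n\binom{k-1+n}{n}_q\binom nj_q\,\mathbb P(x_{k+n}\le RL_{k-j}). \tag{7}$$
The terms with $n\ge1$ make up $\Delta_k$. There are two cases.

**Generic case, $q^k\ne1$.** By Lemma 3 the terms $n=1$ dominate, and
$$\Delta_k(R)\sim C\,(q+q^2+\dots+q^k)\,R^{\kappa_{k+1}},\qquad R\to0, \tag{8}$$
with $C>0$. The coefficient is nonzero, and it is never a positive real number. Indeed, the imaginary part of $q+\dots+q^k$ is
$$\frac{\sin(\pi k\beta/2)\,\sin(\pi(k+1)\beta/2)}{\sin(\pi\beta/2)}.$$
This vanishes only when $q^{k+1}=1$, and then the sum equals $-1$.

**Resonant case, $q^k=1$.** Write $\beta=2p/d$ in terms of coprime positive integers $p,d$. Then $q$ has order $d$, and $k=dh$ for an integer $h$. The $q$-Lucas theorem states that
$$\binom{da+b}{da'+b'}_q=\binom a{a'}\binom b{b'}_q,\qquad 0\le b,b'<d.$$
It reduces Eq. (7) to a sum of positive terms:
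$$e^{-i\pi\kappa_k}f_k(R)=\sum_{j=0}^{h-1}\sum_{n\ge j}\binom{h-1+n}n\binom nj\,\mathbb P(x_{k+dn}\le RL_{k-dj}).$$
As $R\to\infty$, $N_a/R\to L_a$ almost surely, and $N_a/R$ is dominated by a power of $Y$. Together with Lemma 3 this gives, with positive constants,
$$\Delta_k(R)\sim CR^{\kappa_{k+d}}\quad(R\to0),\qquad|f_k(R)|\sim CR^{2h-1}\quad(R\to\infty). \tag{9}$$

*Proof of Theorem 1.* The phase of the defect as $R\to0$ shows that the two pairs are either both generic or both resonant.

If both are generic, they share the two numbers
$$\kappa_k=k\Big(1+\frac{(k+1)\beta}2\Big),\qquad\kappa_{k+1}-\kappa_k=1+(k+1)\beta .$$
These determine $k$ and $\beta$, contrary to the hypothesis.

If both are resonant, Eq. (9) shows that they share $h$, $\kappa_{dh}$ and $\kappa_{d(h+1)}$. Now
$$\kappa_{dn}+1=(pn+1)(dn+1),$$
and a quadratic in $n$ is determined by its values at $n=0,h,h+1$. So the two pairs share the unordered pair $\{p,d\}$. As they are distinct, $k'=ph$ and $\gamma=2d/p$. This is the first assertion.

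For $k'=1$ it gives $\beta=2/k$ and $\gamma=2k$, and then $\gamma$ equals the value in Eq. (1). The converse was noted in Sec. II. ∎

## V. CASE OF $R\to\infty$

In this section all $\beta_c$ are integers. Let $\mu_{\rm ev}$ be the total density of the sectors with even index, including Poisson sectors.

The polynomial $\Pi_N$ factorizes over sectors. A sector that does not contain $x_0$ and has $n$ levels among $x_1,\dots,x_N$ contributes a polynomial $P_n(s,t)$. Splitting according to the first label gives
$$P_n(s,t)=sP_{n-1}(s,t)+(1-t)P_{n-1}(qs,qt),\qquad P_0=1,\quad q=e^{i\pi\beta_c}.$$
The sector of $x_0$ contributes $P_n(qs,qt)$.

For $q=1$ we get $P_n=(1+s-t)^n$. For $q=-1$ we get $P_{2j}=(1+s^2-t^2)^j$ and $P_{2j+1}=(1+s-t)P_{2j}$. Thus
$$\Pi_N=(1+s^2-t^2)^K(1+s-t)^J(1-s+t)^{J'},\qquad2K+J+J'=N. \tag{10}$$
Here $K$ is the sum of $\lfloor n/2\rfloor$ over the sectors of odd index. We have $J'=1$ if the sector of $x_0$ has odd index and odd $n$, and $J'=0$ otherwise.

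**Proposition 5.** *For every $k\ge1$,*
$$\lim_{R\to\infty}\frac{f_k(R)}{R^{2k-1}}=\frac{(-1)^k}{(2k-1)\,((k-1)!)^2}\ \mathbb E(\mu_{\rm ev}L_1)^{2k-1}. \tag{11}$$
*If $\mu_{\rm ev}=0$ and $k=2j+2$, then*
$$\lim_{R\to\infty}\frac{f_k(R)}{R^{k-1}}=\frac{(-1)^{j+1}}{2^{k-1}(k-1)!}\binom{2j}j\ \mathbb EL_2^{k-1}. \tag{12}$$
*If $\mu_{\rm ev}=0$ and $k\ge3$ is odd, then $\liminf_{R\to\infty}|f_k(R)|/R^{k-1}>0$.*

*Proof.* The term $a$ of Eq. (3) involves the homogeneous part of $\Pi_{N_a}$ of degree $2k-a$. For $N=N_a$ we have $J/R\to\mu_{\rm ev}L_a$ and $K/R\to(1-\mu_{\rm ev})L_a/2$ almost surely, with domination by a power of $Y$.

The order $R^{2k-1}$ arises only from $a=1$, through $\binom J{2k-1}(s-t)^{2k-1}$. This gives Eq. (11).

If $\mu_{\rm ev}=0$, then $J\le m$. For $k\geq2$, only $a=2$ and $a=1$ reach the order $K^{k-1}$, and
$$f_k(R)=-\frac{R^{k-1}}{2^{k-1}(k-1)!}\Big(A_2\,\mathbb EL_2^{k-1}+A_1\,\mathbb E\big[(J-J')L_1^{k-1}\big]+o(1)\Big),$$
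where
$$A_2=[s^{k-2}t^{k-1}]\,(s+t)(s^2-t^2)^{k-2},\qquad A_1=[s^{k-1}t^{k-1}]\,(s^2-t^2)^{k-1}.$$
For $k=2j+2$ we have $A_1=0$ and $A_2=(-1)^j\binom{2j}j$, which gives Eq. (12).

For $k=2j+1\ge3$ we have $A_1=2A_2\ne0$. Since $J-J'\ge-1$, the bracket divided by $A_2$ is at least $\mathbb EL_2^{2j}-2\,\mathbb EL_1^{2j}+o(1)$. The constant is positive, because $L_2$ is a sum of two positive variables distributed as $L_1$. ∎

**Uncorrelated spectra.** For a purely Poisson spectrum,
$$F_k'(u)=\frac{(2k-1)!}{((k-1)!)^2}\,u^{k-1}(1-u)^{k-1},\qquad \mathbb EL_1^{2k-1}=(2k-1)!.$$
So Eq. (11) holds in that case too.

## VI. CASE OF SUPERPOSED SPECTRA

We prove Theorem 2. Suppose that the two laws coincide, and put $\kappa=\kappa_k$ and $q=e^{i\pi\beta}$. Lemma 3 gives $\gamma=\kappa-1$.

### A. The case $k=1$

Here $\kappa=1$ and $\gamma=0$. Thus $\tau=x_1/(L_1+x_1)$ is uniform on $(0,1)$. Put
$$V_u=\min\Big(\frac{L_1}{1-u},\frac{x_1}u\Big)=(L_1+x_1)\min\Big(\frac{1-\tau}{1-u},\frac\tau u\Big).$$
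Then $\mathbb E\log V_u=\mathbb E\log(L_1+x_1)-1$, which is finite and independent of $u$.

Let $\mathbb P_c$ be the Palm law of sector $c$ alone, and let $H_c(x,y)=\mathbb P_c(L_1>x,\,x_1>y)$. The spacings of a circular $\beta$-ensemble have a log-concave joint law, since $\log\sin$ is concave on $(0,\pi)$. Log-concavity passes to marginals, by Prékopa's theorem, and to weak limits. So $H_c$ is log-concave. It is also symmetric, by reflection. Consequently
$$H_c(\lambda(1-u),\lambda u)\le H_c(\lambda/2,\lambda/2). \tag{13}$$

If $e_c(\lambda)$ is the probability that sector $c$ has no level in an interval of length $\lambda$, then
$$\mathbb P(V_u>\lambda)=\sum_c\mu_c\,H_c(\lambda(1-u),\lambda u)\prod_{c'\ne c}e_{c'}(\lambda).$$
Hence $V_u$ is stochastically at most $V_{1/2}$. Their logarithms have equal means, so their laws are equal. Thus Eq. (13) is an equality for small $\lambda$. Letting $u\to0$ gives
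$$\mathbb P_c(L_1<\lambda)\le2\,\mathbb P_c(L_1\le\lambda/2).$$
This contradicts $\mathbb P_c(L_1\le\lambda)\sim C\lambda^{1+\beta}$.

From now on $k\ge2$, so $\gamma\ge1$. Apply Eqs. (5), (8) and (9) to $r^{(1)}$ for $\mathrm{Sine}_\gamma$. They show that the superposition must satisfy:

1. $|\Delta_k(R)|\sim CR^{3\kappa-1}$ as $R\to0$.
2. $f_k(R)=O(R)$ as $R\to\infty$, and $f_k$ is bounded unless $\gamma$ is an even integer.

### B. Integer $\beta$

For even $\beta$, Eq. (11) contradicts condition 2. For odd $\beta$, Proposition 5 and condition 2 force $k=2$ and $\gamma$ even. If $m\ge3$, then $\kappa=2$ and $\gamma=1$. Hence $m=2$, and $\kappa=2+\beta$.

Now $J,J'\in\{0,1\}$ in Eq. (10). In $(\Pi_N-1)/(s-t)$, the coefficient of $t$ is $K+JJ'=\lfloor N/2\rfloor$, and the coefficient of $st$ is zero. Therefore
$$f_2(R)=-\mathbb E\lfloor N_2/2\rfloor,\qquad\Delta_2(R)=\sum_{j\ge2}\mathbb P(x_{2j}\le RL_2)\sim CR^{4+4\beta}.$$
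Condition 1 gives $4+4\beta=5+3\beta$. So $\beta=1$ and $\gamma=2$.

### C. Non-integer $\beta$

A word of length $k+1$ minimizes $\kappa(\mathbf c)$ when its letters are spread as evenly as possible over the sectors. With $\nu=\lfloor(k+1)/m\rfloor$, this gives
$$\kappa_{k+1}=\kappa+1+\nu\beta .$$

The second smallest value of $\kappa(\mathbf c)$ for words of length $k+1$ is $\kappa+\delta\beta$, where $\delta=2$ if $m=2$ and $k$ is even, and $\delta=1$ otherwise. In the latter case, two sectors of an optimal word have the same positive number of letters, and moving one letter between them costs $\beta$. In the former, the counts change from $(\nu+1,\nu)$ to $(\nu+2,\nu-1)$.

Since $\delta-\nu\le1$ and $\beta\ne1$, we have $\delta\beta\ne1+\nu\beta$.

*Suppose $\delta\beta<1+\nu\beta$.* The first sum in Eq. (6) dominates, so
$$\Delta_k(R)\sim C(q^\delta-1)R^{\kappa+\delta\beta},\qquad q^\delta\ne1.$$
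Condition 1 requires $\delta\beta=2\kappa-1$. If $k+1\le m$, then $\delta=1$ and $\kappa=k$, so $\beta$ would be an integer. Otherwise $\kappa\ge k+\beta$, and $2\kappa-1>2\beta\geq\delta\beta$. Both are impossible.

*Suppose $\delta\beta>1+\nu\beta$.* Then either $\nu=0$ or $m=k=2$. In both cases we show that the terms $M=k+1$ in Eq. (6) do not cancel at leading order.

If $\nu=0$, the optimal words of length $k+2$ have distinct letters. For them $W_{a,k+1}=k$ for $a=k-1,k$. So $|\Delta_k|\sim CR^{k+1}$, whereas $3\kappa-1=3k-1>k+1$.

If $m=k=2$, the optimal words of length 4 contain each sector twice. The labellings and their reversed pairs are as follows.

| $a$ | labels | reversed pairs |
|---|---|---|
| 1 | OABA | 01, 02, 03, 23 |
| 1 | OBAA | 01, 02, 03, 12, 13 |
| 2 | OBOA | 01, 03, 13, 23 |
| 2 | OOBA | 02, 03, 12, 13, 23 |

For each of the three ways to split $\{0,1,2,3\}$ into two pairs, the table gives $W_{1,3}=W_{2,3}=q+q^2\ne0$. So $|\Delta_2|\sim CR^{3+2\beta}$, whereas $3\kappa-1=5+3\beta$.

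Condition 1 fails in both cases, and Theorem 2 is proved. ∎

## VII. RESULTS: RECOVERY OF THE SECTORS

Let $E(n;\ell)$ be the probability that an interval of length $\ell$ contains exactly $n$ levels. The definition of the Palm law gives
$$\mathbb E(L_1-\ell)_+=E(0;\ell),\qquad\mathbb E(L_2-\ell)_+=2E(0;\ell)+E(1;\ell). \tag{14}$$

Let $D_\pm(\ell)$ be the Fredholm determinants of the even and odd parts of the unit-density sine kernel on an interval of length $\ell$, and put $D=D_+D_-$. We use the classical formulas [20], in which the subscript is the Dyson index:
$$E_1(0;\ell)=D_+(\ell),\qquad E_1(1;\ell)=D_-(\ell)-D_+(\ell),$$
$$E_2(0;\ell)=D(\ell),\qquad E_4(0;\ell)=\tfrac12\big[D_+(2\ell)+D_-(2\ell)\big].$$
We also use Gaudin's relation [20],
$$\big(\log(D_-/D_+)\big)'=\sqrt{-(\log D)''}. \tag{15}$$

**Lemma 6.** *Let $\lambda_1,\dots,\lambda_n>0$ be distinct. Suppose that for every $p$, as $\ell\to\infty$,*
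$$\sum_j\big[a_j\log D_+(\lambda_j\ell)+b_j\log D_-(\lambda_j\ell)\big]+b\ell+b'=O(\ell^{-p}).$$
*Then all $a_j$ and $b_j$ vanish, and $b=0$. Moreover, $(D_-/D_+)(\ell)\sim Ce^{\pi\ell/2}$.*

*Proof.* Use the variable $x=\pi\ell$, and put $\sigma=x\,\frac d{dx}\log D\le0$. This function satisfies the Painlevé V equation [21]
$$(x\sigma'')^2+4(x\sigma'-\sigma)(x\sigma'-\sigma+\sigma'^2)=0. \tag{16}$$
It has a complete asymptotic expansion in powers of $1/x$, beginning with $-x^2/4-1/4$ [22].

*The expansion can be differentiated twice.* By Eq. (15), $B^2:=\sigma-x\sigma'=-x^2(\log D)''$ is nonnegative, and hence $\sigma'\le0$. Since $(B^2)'=-x\sigma''$, Eq. (16) gives $|(B^2)'|\le2|B||\sigma'|$. Integrating from 0 gives $|B|\le|\sigma|$. So $\sigma'$ and $\sigma''$ grow at most polynomially. So does $\sigma'''$, as one sees by differentiating Eq. (16) and cancelling $\sigma''$. Landau's interpolation inequality, applied to the remainders, now justifies termwise differentiation. The series therefore solves Eq. (16) formally.

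*The series is even and does not terminate.* A first odd term $\varepsilon x^{-n}$ would leave the uncancelled term $\varepsilon x^{2-n}$ in Eq. (16). A last term $\varepsilon x^{-n}$ with $n>0$ would leave $-4n^2(n+1)\varepsilon^3x^{-3n-2}$. Finally, $-x^2/4-1/4$ is not a solution.

Thus $-(\log D)''$ has a non-terminating expansion in $x^{-2}$, with constant term $1/4$. Its square root has one too, since the square of a terminating series terminates. By Eq. (15),
$$\log D\sim-\frac{x^2}8-\frac{\log x}4+u_0+\sum_{n\ge1}u_nx^{-2n},\qquad\log\frac{D_-}{D_+}\sim\frac x2+v_0+\sum_{n\ge1}v_nx^{1-2n},$$
where infinitely many $u_n$ and infinitely many $v_n$ are nonzero.

The hypothesis now gives $\sum_j(a_j+b_j)\lambda_j^{-2n}=0$ for infinitely many $n$. It also gives $\sum_j(b_j-a_j)\lambda_j^{1-2n}=0$ for infinitely many $n$. In each sum, the smallest $\lambda_j$ with a nonzero coefficient would dominate. Hence all $a_j=b_j=0$, and then $b=0$. ∎

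*Proof of Theorem 3.* We reconstruct the sectors from the laws of $r^{(k)}$, $k\ge k_0$. These laws determine the functions $f_k$, so Eq. (11) decides whether $\mu_{\rm ev}>0$.

We use one fact about moments. A positive random variable $Z$ with an exponential moment is determined in law by its odd moments from some order $2j-1$ on. Indeed, these are the even moments of the symmetrization of the measure $z^{2j-1}\,\mathbb P(Z\in dz)$, whose moment problem is determinate. The variables $L_1$ and $L_2$ have exponential moments, by Lemma 1 or directly in the purely Poisson case.

*Suppose $\mu_{\rm ev}>0$.* Equation (11) determines the law of $\mu_{\rm ev}L_1$, whose mean is $\mu_{\rm ev}$. So it determines the law of $L_1$. By Eq. (14) it determines
$$E(0;\ell)=e^{-\mu_{\rm P}\ell}\prod_{\beta_c\in\{1,2\}}D_+(\mu_c\ell)\prod_{\beta_c=2}D_-(\mu_c\ell)\prod_{\beta_c=4}D_-(2\mu_c\ell)\times\Theta(\ell),$$
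where $\mu_{\rm P}\geq0$ is the Poisson density and
$$\Theta(\ell)=\prod_{\beta_c=4}\frac12\Big(1+\frac{D_+}{D_-}(2\mu_c\ell)\Big).$$
Up to an exponentially small error, $\log\Theta$ is constant as $\ell\to\infty$. Lemma 6 therefore determines $\mu_{\rm P}$ and the two multisets
$$\mathcal A=\{\mu_c:\beta_c\in\{1,2\}\},\qquad\mathcal B=\{\mu_c:\beta_c=2\}\cup\{2\mu_c:\beta_c=4\}.$$

Dividing out the corresponding factors determines $\Theta$. Its limit is $2^{-m_4}$, where $m_4$ is the number of GSE sectors. If $m_4>0$, then $\log(2^{m_4}\Theta)\sim Ce^{-\pi\mu\ell}$, where $\mu$ is the smallest GSE density. Removing that factor and repeating gives all the GSE densities. Then $\mathcal B$ gives the GUE densities, and $\mathcal A$ gives the GOE densities.

*Suppose $\mu_{\rm ev}=0$.* All sectors are then GOE. Equation (12) determines the law of $L_2$. By Eq. (14) it determines
$$2E(0;\ell)+E(1;\ell)=\prod_cD_+(\mu_c\ell)\,\Big[2-m+\sum_c\frac{D_-}{D_+}(\mu_c\ell)\Big].$$
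Order the densities so that $\mu_1$ is largest. Up to a constant and an exponentially small error, the logarithm of this function is
$$\log D_-(\mu_1\ell)+\sum_{c\ge2}\log D_+(\mu_c\ell).$$
Lemma 6 determines $\mu_1$ and the multiset of the other densities. ∎

## VIII. SUMMARY AND CONCLUSIONS

We have continued the bulk distribution of every higher-order spacing ratio to negative values. For a single $\mathrm{Sine}_\beta$ spectrum with $\beta>0$ and $k\geq2$, this shows that the scaling relation (1) is exact only at Forrester's value $\beta=2/k$. For equal-density superpositions with a common index $\beta>0$, only the Dyson–Gunson relation to a nearest-neighbour law is exact. The other rules of this kind in Refs. [4–6] are approximations, and our results do not estimate their accuracy.

For integer indices, the continuation also recovers moments of the unfolded spacings from ratios alone. As a consequence, the ratio laws of all large orders identify every finite superposition of GOE, GUE and GSE sectors and at most one Poisson sector.

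Some questions are not settled here. Theorem 2 does not decide whether two GOE sectors of *unequal* density can reproduce the GUE ratio law. Theorem 3 uses exact laws of infinitely many orders. It does not show that a single order, or the sequence of fitted indices, suffices, and it gives no error bound for finite data.
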